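# Approximating the four-index bound for metric hub location with single assignment in matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard strong linear relaxation of hub location with single assignment has order $n^4$ variables on $n$ nodes. We give a randomized cutting plane algorithm that approximates its value within a factor $1+\varepsilon$ in time $n^{\omega+o(1)}\varepsilon^{-O(1)}$, where $\omega<2.372$ is the exponent of matrix multiplication. We assume symmetric metric backbone costs, unit access costs at least as large as the backbone costs, and polynomially bounded data. Linear and quadratic hub capacities are handled with a tolerance $1+\varepsilon$. For distances in the plane the exponent is 2. We also prove that a linear formulation whose constraints do not depend on the costs needs $\Omega(n^3/\log^3 n)$ inequalities, in the worst case, to come within a small fixed fraction of this bound. So generating cuts is asymptotically faster than writing down any such formulation.

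**Key words.** Hub location – Projection inequalities – Extended formulations – Cutting planes

## 1. Introduction

In a hub network with single assignment, every terminal sends and receives its traffic through one hub, and the hubs are joined by a complete backbone. The designer pays for hubs, access links and backbone traffic. The last cost is quadratic in the assignment variables, and exact methods depend on how it is linearized.

The four-index linearization of Skorin-Kapov et al. [23] gives strong bounds but has order $n^4$ variables. Labbé, Yaman and Gourdin [16] compare it with smaller formulations for the problem QHL, in which backbone traffic also uses hub capacity. They decide to keep $O(n^2)$ variables and to add *projection inequalities*, obtained by eliminating the four-index variables. Exact separation leads to a linear program about as large as the one they wish to avoid, so they separate a subfamily heuristically. In each of their tests, some of the bound is lost.

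This leaves two questions. Can the strength of the four-index bound be obtained without paying for its size? And is projection the right way to obtain it, or would a well chosen compact formulation do as well? We answer both under assumptions (A1)–(A3) of Section 2. The main ones are that backbone costs form a symmetric metric and do not exceed unit access costs. Let $LP(M)$ be the four-index bound for hub capacity $M$.

- In time $n^{\omega+o(1)}\varepsilon^{-O(1)}$ we compute a number $v$ such that, with high probability,
$$LP((1+\varepsilon)M)/(1+\varepsilon)\le v\le LP(M).$$
We also obtain a fractional assignment and a single cut that yields the bound $v$ (Theorem 3). Without capacities, $v$ is a $(1+\varepsilon)$-approximation. For Euclidean distances in the plane, the time is almost linear in the size of the input.
- A formulation whose constraints are independent of the costs, and which always attains a fraction $1-10^{-5}$ of the bound, needs $\Omega(n^3/\log^3n)$ inequalities for some traffic matrix (Theorem 1).
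- With $O(n)$ commodities, the algorithm lists all multipliers of a projection inequality. Doing this with a smaller exponent would improve on matrix multiplication for detecting a triangle in a graph (Theorem 4).

It is known that $\omega<2.372$ [1], and a recent preprint gives $\omega\le 9/4$ [21]. Ordinary matrix multiplication gives our algorithm the exponent 3.

Earlier work reduces the size of the relaxation in several ways. Ernst and Krishnamoorthy [8] aggregate commodities, which weakens the bound. Labbé and Yaman [15] study extreme rays of the projection cone. Cuts in a small space are generated by Meier and Clausen [18] for Euclidean data, by Ghaffarinasab and Kara [12] and by Espejo et al. [10]. The size of four-index models is still regarded as an obstacle [9]. We know of no earlier method that approximates this bound for general metrics with a proven running time below $n^4$.

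Our proofs use several known ideas. The transportation routine follows the gradient methods of Sherman [22] and of Becker et al. [3], who correct the residual on a spanner. Cuturi [7] observed that entropic transportation problems with a common cost matrix can be treated together by matrix products. The outer loop is regularized dual averaging [19, 24]. The master problem is solved with an exponential potential [13] and random block steps [17]. The lower bound starts from the factorization argument of Yannakakis [25], and its use of Fourier analysis is in the spirit of [5, 11].

Section 2 states the model and reformulates the relaxation. Section 3 bounds the size of compact formulations. Section 4 treats separation, and Section 5 presents the cutting plane algorithm.

## 2. Problem definition and formulation

We use the notation of [16]. The node set $I$ has $n$ elements, and $t_{im}\ge0$ is the traffic from $i$ to $m$, with $t_{ii}=0$. Put $T_{im}=t_{im}+t_{mi}$ and $D_i=\sum_mT_{im}$. Node $i$ has demand $a_i\ge D_i$. Assigning $i$ to $j$ costs $C_{ij}\ge 0$, and $C_{jj}$ is the cost of a hub at $j$. A unit of backbone traffic from $j$ to $l$ costs $R_{jl}$, with $R_{jj}=0$. We assume the following.

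- **(A1)** $R$ is symmetric, positive off the diagonal, and satisfies the triangle inequality.
- **(A2)** $a_iR_{ij}\le C_{ij}$ for all $i,j$.
- **(A3)** $a_i+D_i\le M$ for all $i$, some traffic is positive, and all nonzero data lie between $1$ and a fixed power of $n$.

Condition (A2) says that the backbone is no more expensive per unit than an access link. It is described in [16] as the likely case in applications, although it is not assumed there. The first part of (A3) is necessary for QHL to be feasible.

The four-index relaxation, called the LP relaxation of *QHL2* in [16], is

$$\min\ \sum_{i,j}C_{ij}x_{ij}+\sum_{j\ne l}R_{jl}z_{jl}$$

subject to

$$\sum_jx_{ij}=1,\qquad 0\le x_{ij}\le x_{jj},\tag{1}$$

$$\sum_lX^{im}_{jl}=x_{ij},\qquad \sum_jX^{im}_{jl}=x_{ml},\qquad X\ge0,\qquad z_{jl}\ge\sum_{i,m}t_{im}X^{im}_{jl},\tag{2}$$

$$\sum_ia_ix_{ij}+\sum_{l\ne j}(z_{jl}+z_{lj})\le Mx_{jj}.\tag{3}$$

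### 2.1. Eliminating the Traffic Variables

Call $\varphi\in\mathbb R^I$ a *potential* if $|\varphi_j-\varphi_l|\le R_{jl}$ for all $j,l$. For $b\in\mathbb R^I$ with zero sum, let $W(b)$ be the maximum of $\langle b,\varphi\rangle$ over all potentials. By duality, $W(b)$ is the least cost of transporting the positive part of $b$ to its negative part. It is a norm on the vectors with zero sum.

Let $E$ be the set of pairs $e=(i,m)$ with $i<m$ and $T_e=T_{im}>0$. Writing $\mathbf e_j$ for a unit vector, define for every matrix $x$

$$b^e(x)=\mathbf e_i-\mathbf e_m+\sum_jx_{ij}(\mathbf e_j-\mathbf e_i)-\sum_lx_{ml}(\mathbf e_l-\mathbf e_m).$$

This vector has zero sum. Under (1), it is the difference of rows $i$ and $m$ of $x$. Put

$$c(x)=\sum_{i,j}C_{ij}x_{ij},\qquad N(x)=\sum_{e\in E}T_eW(b^e(x)),\qquad f=c+N,$$

$$L(y)=\sum_ia_iy_i+\sum_{(i,m)\in E}T_{im}|y_i-y_m|.$$

Let $x^j$ be column $j$ of $x$. Let $P(M)$ be the set of $x$ that satisfy (1) and $L(x^j)\le Mx_{jj}$ for all $j$.

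**Proposition 1.** *$LP(M)=\min\{f(x):x\in P(M)\}$.*

*Proof.* Constraints (2) imply $\sum_{l\ne j}(X^{im}_{jl}+X^{im}_{lj})\ge|x_{ij}-x_{mj}|$. They also imply that $\sum_{j,l}R_{jl}X^{im}_{jl}$ is at least the $W$-norm of the difference of rows $i$ and $m$. All these bounds are attained together if we take $X^{im}_{jj}=\min\{x_{ij},x_{mj}\}$ and transport the remainder optimally. □

The function $L$ is convex and positively homogeneous. It is nondecreasing because $a_i\ge D_i$. In particular, the capacities are redundant when $M\ge\sum_ia_i$.

Changing $x_{ij}$ by $\delta$ changes $N$ by at most $D_iR_{ij}|\delta|$. So (A2) gives

$$|N(x)-N(x')|\le\|x-x'\|_C:=\sum_{i,j}C_{ij}|x_{ij}-x'_{ij}|.\tag{4}$$

Hence $f$ is nondecreasing, and for $x\ge0$,

$$f(x)\ge N(0)=\sum_{(i,m)\in E}T_{im}R_{im}\ge1.\tag{5}$$

Small violations of the assignment equations can be repaired. Put $p(x)=\max_i|\sum_jx_{ij}-1|$.

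**Proposition 2.** *Suppose that $0\le x_{ij}\le x_{jj}\le1$ and $L(x^j)\le M'x_{jj}$ for all $i,j$, and that $p(x)\le\theta\le1/2$. In time $O(n^2)$ one can find $x'\in P(M'/(1-\theta))$ with $f(x')\le(1+4\theta)f(x)$.*

*Proof.* The row sums of $y=x/(1-\theta)$ are at least 1. Set $x'_{ii}=\min\{1,y_{ii}\}$, and scale down the other entries of row $i$ of $y$ until the row sums to 1. Then $x'\le y$, $x'_{ij}\le\min\{1,y_{jj}\}=x'_{jj}$ and $x'_{jj}\ge x_{jj}$. The capacity bound follows because $L$ is nondecreasing. By (4), $f(x')\le f(y)\le f(x)+2\|y-x\|_C\le(1+4\theta)f(x)$. □

We call an affine function $\ell$ a *cut* if $\ell(x)\le N(x)$ for all $x\ge0$. The inequality $\sum R_{jl}z_{jl}\ge\ell(x)$ is then valid for (1)–(3). Any potentials $\varphi^e$ give a cut

$$\ell(x)=\sum_{e\in E}T_e\langle\varphi^e,b^e(x)\rangle.\tag{6}$$

This is the projection inequality (20) of [16] with $\beta=R$ and with $\alpha^k=\sigma^k$ equal to $\pm\varphi^e$, up to additive constants. A cut is *explicit* if it is given in the form (6) with its potentials listed.

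### 2.2. Model of Computation and Known Results

We count operations on real numbers, including exponentials, logarithms and the rounding of polynomially bounded numbers. "With high probability" means with probability at least $1-n^{-k}$ for any desired constant $k$. In Sections 4 and 5 we take $n^{-O(1)}\le\varepsilon\le1/50$, and $O^*(\cdot)$ hides a factor $n^{o(1)}\varepsilon^{-O(1)}$. We use three randomized algorithms, each successful with high probability.

- **(F1)** In time $O^*(n^2)$ one can find weights $\tilde T\ge 0$ on $O(n\log n/\varepsilon^2)$ pairs that preserve the weight of every graph cut of $T$ within a factor $1\pm\varepsilon$ [4].
- **(F2)** In time $O^*(n^2)$ one can find a graph on $I$ with $O(n\log n)$ edges, of lengths $R_{jl}$, whose distances are at most $O(\log n)$ times $R$ [2].
- **(F3)** In a network with $k$ arcs and polynomially bounded integer data, a minimum cut, or a minimum cost flow with an optimal dual solution, can be found in time $k^{1+o(1)}$ [6].

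## 3. Size of compact formulations

Fix the nodes, the traffic, the demands and the capacity. A *linear formulation of size $r$* consists of:

- a polyhedron $Q$ defined by $r$ inequalities, bounds on variables included, and any number of equations;
- a point of $Q$ for each feasible 0-1 assignment;
- for each choice of $(C,R)$, an affine objective whose value at each of these points is the cost of the assignment.

Its *bound* is the minimum of the objective over $Q$. The polyhedron may depend on the traffic in any way, but not on the costs. All formulations compared in [16] are of this kind, with or without a fixed set of additional valid inequalities.

We use the following instances here and in Section 5.4. There are terminals $u$ and $\bar u$ for each $u$ in a set $U$, with $t_{u\bar u}=1$ and $a_u=a_{\bar u}=1$. There are two further sets $V_1,V_2$ of nodes with no traffic and no demand. Given numbers $\chi(\cdot,\cdot)\in\{0,1\}$, set

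$$R_{uv}=4+\chi(u,v),\qquad R_{\bar uw}=4+\chi(u,w),\qquad R_{vw}=4+2\chi(v,w)$$

for $u\in U$, $v\in V_1$ and $w\in V_2$. All other distances are 8. Put $C_{ij}=2a_iR_{ij}$ for $i\ne j$, $C_{ii}=16a_i$ and $M=2|U|$. Assumptions (A1)–(A3) hold, the capacities are redundant, and hubs in $V_1\cup V_2$ are free.

Assigning $u$ to $v\in V_1$ and $\bar u$ to $w\in V_2$ costs

$$20+2\,[\chi(u,v)+\chi(u,w)+\chi(v,w)],\tag{7}$$

and any other choice for this pair costs at least 24. Since $X^{u\bar u}$ is a probability distribution on the choices, $LP(M)$ is at least the sum over $u$ of the cheapest choice.

**Theorem 1.** *For every large $m$ there are a traffic matrix with $n=6m$ nodes and $m$ commodities, and a family of costs giving uncapacitated instances that satisfy (A1)–(A3), with the following property. Every linear formulation whose bound is at least $(1-10^{-5})LP(M)$ on half of the family has size $\Omega(n^3/\log^3n)$.*

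We need a standard consequence of hypercontractivity [20, Ch. 9]. If a probability measure $\mu$ on $\{\pm1\}^k$ has density at most $\Delta\ge e$ with respect to the uniform measure, then

$$\sum_i(\mathbb E_\mu\xi_i)^2\le e^2\ln\Delta,\qquad \sum_{i<j}(\mathbb E_\mu\xi_i\xi_j)^2\le e^2\ln^2\Delta.\tag{8}$$

Indeed, for $1<\rho\le2$, the part of degree $d$ of the density has $L_2$ norm at most $(\rho-1)^{-d/2}$ times the $L_\rho$ norm of the density. The latter is at most $e$ when $\rho=1+1/\ln\Delta$.

*Proof of Theorem 1.* Take disjoint index sets $U,J_1,J_2$ of size $m$, and let $V_1=J_1\times\{\pm1\}$ and $V_2=J_2\times\{\pm1\}$. The family is indexed by $\xi\in\{\pm1\}^{U\cup J_1\cup J_2}$. Give $u$ the color $\xi_u$, and give the node $(v,\sigma)$ the color $\sigma\xi_v$. Let $\chi$ equal 1 exactly on pairs of equal color. Then (7) is 26 if the three nodes have the same color, and 22 otherwise. Thus $LP(M)\ge22m$.

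Put $\eta=10^{-5}$ and $\delta=2^{-13}$. Suppose that a formulation of size $r\le c_0m^3/\log^3m$ has the required bound on a set $\Xi$ containing half of the vectors $\xi$. Here $c_0>0$ is a small constant. By Farkas' lemma there are nonnegative functions $h_s$ and $g_s$ such that, for every feasible assignment $x$,

$$\big(\mathrm{cost}_\xi(x)-22(1-\eta)m\big)\mathbf 1_\Xi(\xi)=\sum_{s=0}^rh_s(x)g_s(\xi).\tag{9}$$

Here $h_0=1$, the other $h_s$ are slacks, and the $g_s$ are multipliers, set to zero outside $\Xi$. Call $s$ *large* if $\mathbb Eg_s>m^{-4}\max g_s$, where $\mathbb E$ refers to uniform $\xi$.

*Construction of an assignment.* We successively choose disjoint triples $(u,v,w)\in U\times J_1\times J_2$ and signs $\sigma,\sigma'$. Each choice assigns $u$ to $(v,\sigma)$ and $\bar u$ to $(w,\sigma')$. After $k$ choices, let $\nu$ be the uniform measure conditioned on none of the chosen signed triples being monochromatic. For large $s$, put $A_s=\mathbb E_\nu g_s/\mathbb Eg_s$. With $q=\frac12\log_2m$, we maintain

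$$\sum_{s\text{ large}}A_s^{-q}\le(r+1)(1+1/m)^k.\tag{10}$$

This holds for $k=0$. The right side is at most $m^4$ for $k\le m$, so (10) implies $A_s\ge2^{-8}$.

Suppose that (10) holds and $m-k\ge\delta m$. For large $s$, let $\mu_s$ be the probability measure proportional to $g_s\nu$. For unused indices $i\neq j$, put $\gamma^s_{ij}=\mathbb E_{\mu_s}\xi_i\xi_j$. The unused coordinates are uniform under $\nu$, so their density under $\mu_s$ is at most $2^8m^4$. By (8),

$$\sum_{i<j}(\gamma^s_{ij})^2=O(\log^2m),\qquad \sum_{j\ne i}(\gamma^s_{ij})^2=O(\log m)\quad\text{for each }i.$$

The second bound is the first part of (8) applied to the variables $\xi_i\xi_j$, $j\ne i$.

Call a pair *heavy* for $s$ if $|\gamma^s_{ij}|>1/4$. There are $O(\log^2m)$ such pairs, and each index is in $O(\log m)$ of them. So $O(\log^3m)$ triples contain two pairs that are heavy for $s$. Discard these triples for every large $s$. If $c_0$ is small enough, at least half of the $(m-k)^3$ unused triples remain.

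Pick a remaining triple and its two signs uniformly at random. The new conditioning has density $1-(\sigma\xi_u\xi_v+\sigma'\xi_u\xi_w+\sigma\sigma'\xi_v\xi_w)/3$ with respect to $\nu$. It therefore multiplies $A_s$ by $1-y_s$, where

$$y_s=(\sigma\gamma^s_{uv}+\sigma'\gamma^s_{uw}+\sigma\sigma'\gamma^s_{vw})/3.$$

At most one of the three pairs is heavy, so $|y_s|\le1/2$. The mean of $y_s$ is zero, and the mean of $y_s^2$ is $O(m^{-2}\log^2m)$. For $|y|\le1/2$, Taylor's formula gives

$$(1-y)^{-q}\le1+qy+2q(q+1)\sqrt m\,y^2.$$

Each term of (10) is thus multiplied, on average, by at most $1+O(m^{-3/2}\log^4m)\le1+1/m$. So some choice preserves (10).

Stop when fewer than $\delta m$ elements of $U$ remain, and keep the current $\nu$. Complete the assignment $x$ with arbitrary disjoint triples, opening all hubs in $V_1\cup V_2$.

*The contradiction.* Let $Z(\xi)$ be the number of monochromatic triples of $x$. The left side of (9) is $S=(22\eta m+4Z)\mathbf 1_\Xi$. By construction,

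$$\mathbb E_\nu S\le(22\eta+4\delta)m<2^{-10}m.$$

For uniform $\xi$, the variable $Z$ is binomial with parameters $m$ and $1/4$. Hence $\mathbb ES\ge m/2-4\sqrt m$. Each term of (9) is at most $\max S\le5m$. So the terms that are not large contribute at most $5m(r+1)m^{-4}\le5$ to $\mathbb ES$. Since $A_s\ge2^{-8}$ for the others,

$$\mathbb E_\nu S\ge2^{-8}(m/2-4\sqrt m-5).$$

The two estimates are incompatible for large $m$. □

On these instances the four-index formulation, written for the commodities with positive traffic, has size $O(n^3)$. Theorem 1 is therefore tight for them up to the logarithmic factor.

## 4. Separation of projection inequalities

Finding the strongest cut (6) at a point means solving up to $\binom n2$ transportation problems, each with $n^2$ variables. We first solve $n$ such problems together. We then show that about $n$ of them are enough.

### 4.1. Transportation Problems with a Common Metric

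**Proposition 3.** *Given $n$ vectors $b$ with zero sum, one can find for each a potential $\varphi$ with $\langle b,\varphi\rangle\ge(1-\varepsilon)W(b)$, with high probability and in total time $O^*(n^\omega)$.*

*Proof.* We start with a crude solver. Given $d\ne0$ with zero sum, solve the uncapacitated flow problem with demands $d$ on the graph of (F2). Divide the dual solution by the stretch of that graph. In time $O^*(n)$ this gives a potential $\psi$ with

$$\langle d,\psi\rangle\ge W(d)/\rho,\qquad \rho=O(\log n).$$

To apply (F3), scale $d$ so that $\|d\|_\infty=1$, which gives $W(d)\ge1$. Rounding the lengths and demands to precision $n^{-O(1)}$, with the demands still summing to zero, then causes a negligible relative error.

Choose an even $q=O(\varepsilon^{-1}\log n)$ with $n^{2/q}\le1+\varepsilon$, and define

$$\|\varphi\|=\Big(\sum_{j<l}\Big(\frac{\varphi_j-\varphi_l}{R_{jl}}\Big)^q\Big)^{1/q}.$$

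If $\|\varphi\|\le1$ then $\varphi$ is a potential, and every potential has $\|\varphi\|\le1+\varepsilon$. The gradient $g(\varphi)$ of $\frac12\|\varphi\|^2$ is zero if $\|\varphi\|=0$. Otherwise it is

$$g_j(\varphi)=\|\varphi\|^{2-q}\sum_{l\ne j}(\varphi_j-\varphi_l)^{q-1}R_{jl}^{-q}.\tag{11}$$

It has zero sum, and $\langle g(\varphi),\varphi\rangle=\|\varphi\|^2$. Hölder's inequality gives $W(g(\varphi))\le(1+\varepsilon)\|\varphi\|$. The standard smoothness inequality for the $q$-norm gives

$$\tfrac12\|\varphi+\psi\|^2\le\tfrac12\|\varphi\|^2+\langle g(\varphi),\psi\rangle+\tfrac{q-1}2\|\psi\|^2.\tag{12}$$

Fix $b\ne0$ and start at $\varphi=0$. Apply the crude solver to $d=b-g(\varphi)$ and let $\theta=\langle d,\psi\rangle$, taking $\psi=0$ if $d=0$. If $\rho\theta\le\varepsilon\|\varphi\|$, return $\varphi/\|\varphi\|$. Otherwise add $\theta\psi/(4q)$ to $\varphi$ and repeat.

At termination, $W(d)\le\varepsilon\|\varphi\|$. Hence $W(b)\le(1+2\varepsilon)\|\varphi\|$ and

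$$\langle b,\varphi\rangle=\|\varphi\|^2+\langle d,\varphi\rangle\ge(1-\varepsilon)\|\varphi\|^2.$$

The output therefore has value at least $(1-3\varepsilon)W(b)$.

In any other iteration, $W(b)\le W(d)+2\|\varphi\|\le3\rho\theta/\varepsilon$. By (12), the quantity $\langle b,\varphi\rangle-\frac12\|\varphi\|^2$ increases by at least $\theta^2/(8q)$. It starts at zero and never exceeds $W(b)^2/2$. So there are at most $36q\rho^2/\varepsilon^2$ such iterations.

We run the $n$ problems in step. Let $K_{jl}=R_{jl}^{-q}$ for $j\ne l$, and $K_{jj}=0$. The sum in (11) equals

$$\sum_{k=0}^{q-1}\binom{q-1}k(-1)^k\varphi_j^{\,q-1-k}\sum_lK_{jl}\varphi_l^{\,k}.$$

For each $k$, the inner sums for all $j$ and all $n$ problems form one product of $n\times n$ matrices. Multiplying the sums in (11) by $\varphi_j$ and adding over $j$ gives $\|\varphi\|^q$. So an iteration costs $q$ matrix products and $O^*(n^2)$ other operations. Finally, replace $\varepsilon$ by $\varepsilon/3$. □

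### 4.2. Sampling the Commodities

**Theorem 2.** *Assume (A1)–(A3), and let $x\ge0$. In time $O^*(n^\omega)$ one can compute an affine function $\ell(x')=g_0+\sum_{i\ne j}g_{ij}x'_{ij}$ such that, with high probability,*

*(i) $\ell$ is a cut, and on the nonnegative orthant it lies below a cut of the form (6);*

*(ii) $|g_{ij}|\le C_{ij}$ for all $i\ne j$;*

*(iii) $\ell(x)\ge N(x)-4\varepsilon f(x)$.*

*Proof.* For the analysis, fix for every $e\in E$ the potential $\varphi^e$ that Proposition 3 would return for $b^e(x)$. The run for $e$ uses its own random bits and does not depend on the other vectors in its batch. Let $\ell^*$ be the resulting cut (6). With high probability, $\ell^*(x)\ge(1-\varepsilon)N(x)$. Its coefficients are

$$g^*_0=\sum_{e=(i,m)}T_e(\varphi^e_i-\varphi^e_m),\qquad g^*_{ij}=\sum_{e\ni i}\pm T_e(\varphi^e_j-\varphi^e_i).$$

In particular, $|g^*_{ij}|\le D_iR_{ij}\le C_{ij}$.

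Let $\Gamma$ be a large constant times $\varepsilon^{-2}\log n$. Select each $e=(i,m)$ independently with probability

$$\pi_e=\min\Big\{1,\ \Gamma\,T_e\Big(\frac1{D_i}+\frac1{D_m}+\frac{R_{im}}{N(0)}\Big)\Big\}.$$

These probabilities sum to at most $\Gamma(n+1)$. Compute $\varphi^e$ only for the selected pairs, in $O(\Gamma)$ batches. Form estimates $\hat g$ of $g^*$ by summing the selected terms with weights $1/\pi_e$. This takes time $O(n)$ per selected pair.

Each random term of $\hat g_{ij}$ has absolute value at most $D_iR_{ij}/\Gamma$, and the variance of $\hat g_{ij}$ is at most $(D_iR_{ij})^2/\Gamma$. The same holds for $\hat g_0$ with $N(0)$ in place of $D_iR_{ij}$. By Bernstein's inequality and a union bound, with high probability

$$|\hat g_0-g_0^*|\le\varepsilon N(0),\qquad|\hat g_{ij}-g^*_{ij}|\le\varepsilon C_{ij}\quad\text{for all }i\ne j.$$

Set $g_0=\hat g_0-\varepsilon N(0)$ and $g_{ij}=\max\{-C_{ij},\hat g_{ij}-\varepsilon C_{ij}\}$. Then $g\le g^*$, which gives (i) and (ii). Moreover, $\ell(x)\ge\ell^*(x)-2\varepsilon(N(0)+c(x))$, and (iii) follows from (5). □

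## 5. A cutting plane algorithm for QHL

We now need to keep the number of cuts small and to optimize quickly between cuts. We move the assignment equations into a penalty, so that the remaining constraints separate by hub.

Let $\tilde L$ be the function $L$ with $T$ replaced by the weights $\tilde T$ of (F1). Integration over level sets gives $(1-\varepsilon)L(y)\le\tilde L(y)\le(1+\varepsilon)L(y)$ for $y\ge0$. Define

$$Y_j=\{y\in[0,1]^I:\ y_i\le y_j\ \text{for all } i,\ \ \tilde L(y)\le(1+2\varepsilon)My_j\}.$$

Let $Y$ be the set of matrices with $x^j\in Y_j$ for all $j$. It is compact and convex, and it contains $0$ and $P(M)$.

Let $B\ge1/2$ be a polynomially bounded guess of the optimal value. Put $u_0=B/n^2$ and

$$G(x)=c(x)+\frac B\varepsilon\,p(x),\qquad \Psi(x)=\sum_{i,j}\psi(C_{ij}x_{ij}),\qquad\psi(u)=u\ln\frac u{u_0}-u+u_0.$$

Let $\lambda=\ln(2n^2\max_{i,j} C_{ij})$ and $\tau=\lceil\lambda/\varepsilon^2\rceil$. Then $\Psi(0)=B$, and

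$$0\le\Psi(x)\le\lambda c(x)+B\qquad\text{for }x\in Y.\tag{13}$$

**Algorithm 1** Cutting planes for a guess $B$

> **for** $s=1,\dots,\tau$ **do**
>
> - let $\Phi_s=sG+\sum_{k<s}\ell_k+\Psi/\varepsilon$
> - find $x^{(s)}\in Y$ with $\Phi_s(x^{(s)})\le\min_Y\Phi_s+\varepsilon B$
> - obtain $\ell_s$ by applying Theorem 2 to $x^{(s)}$
>
> **end for**
>
> **return**
> $$\bar x=\frac1\tau\sum_sx^{(s)},\qquad \ell=\frac1{(1+\varepsilon)\tau}\sum_s\ell_s,$$
> $$v_B=\frac1{1+\varepsilon}\Big(\frac1\tau\sum_s\big[G(x^{(s)})+\ell_s(x^{(s)})-4\varepsilon c(x^{(s)})\big]-5\varepsilon B\Big).$$

### 5.1. The Subproblem of One Hub

**Proposition 4.** *Let $Q(y)$ be the sum of $\sum_i\psi(C_{ij}y_i)/\varepsilon$ and an affine function with polynomially bounded coefficients. For $n^{-O(1)}\le\zeta\le1$, one can minimize $Q$ over $Y_j$ within an additive error $\zeta$, with high probability and in time $O^*(n)$.*

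*Proof.* Put $\kappa(y)=\tilde L(y)-(1+2\varepsilon)My_j$. Let $A=n^{O(1)}$ bound $|Q|$ and $|\kappa|$ on the unit cube.

For a polynomially bounded $\mu\ge0$, we first find a point $y(\mu)$ that minimizes $Q+\mu\kappa$ within $\zeta/2$, subject only to $0\le y_i\le y_j\le1$. The objective is a separable convex function plus $\mu\sum\tilde T_{im}|y_i-y_m|$. Within the allowed error, we may restrict the variables to a grid of step $n^{-O(1)}$ and round the slopes and edge weights to precision $n^{-O(1)}$.

By the threshold theorem of Hochbaum [14], one minimum cut determines which variables exceed a given grid value in some optimal solution. Its network has the edges of $\tilde T$, one arc for each constraint $y_i\le y_j$, and one source or sink arc per variable, whose capacity is given by the slope at that value. Take the middle grid value. Edges between the two resulting groups become linear terms, and the groups are solved recursively. There are $O(\log n)$ levels, each with $O^*(n)$ arcs in total. By (F3), this takes time $O^*(n)$.

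If $\kappa(y(0))\le0$, return $y(0)$. Otherwise, note that $\kappa(\mathbf e_j)\le-\varepsilon$ by (A3). Comparison with $\mathbf e_j$ shows that $\kappa(y(\mu))<0$ for $\mu=(2A+1)/\varepsilon$. Bisection gives $\mu_1<\mu_2\le\mu_1+\zeta/(2A)$ such that $y'=y(\mu_1)$ and $y''=y(\mu_2)$ satisfy $\kappa(y')>0\ge\kappa(y'')$.

Choose $\theta\in[0,1]$ with $\theta\kappa(y')+(1-\theta)\kappa(y'')=0$. By convexity, $y=\theta y'+(1-\theta)y''$ lies in $Y_j$. Both Lagrangian values are at most $\min_{Y_j}Q+\zeta/2$, so

$$Q(y)\le\min_{Y_j}Q+\zeta/2+\theta\kappa(y')(\mu_2-\mu_1)\le\min_{Y_j}Q+\zeta.\qquad\square$$

### 5.2. The Master Problem

**Proposition 5.** *Each point $x^{(s)}$ of Algorithm 1 can be found with high probability in time $O^*(n^2)$.*

*Proof.* After removing the constant terms of the cuts, $\Phi_s$ becomes

$$H(x)=\sum_jh_j(x^j)+\Lambda p(x),\qquad\Lambda=sB/\varepsilon.$$

Each $h_j$ is convex, and it is nonnegative by Theorem 2(ii). Let $x^*$ minimize $H$ over $Y$. Then $H(x^*)\le H(0)\le2\Lambda$, and so $p(x^*)\le2$.

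Put $\delta=\varepsilon^2/(34\tau)$, $\beta=\ln(2n)/\delta$ and $\gamma=\delta/\beta$. With $r_i=\sum_jx_{ij}-1$, define

$$\tilde p(x)=\beta^{-1}\ln\sum_i\big(e^{\beta r_i}+e^{-\beta r_i}\big).$$

Then $p\le\tilde p\le p+\delta$. Let $\tilde H$ be $H$ with $\tilde p$ in place of $p$. Let $\pi_i^\pm$ be the $2n$ numbers $e^{\pm\beta r_i}$, normalized to sum to 1.

Suppose that we replace the column $x^j$ by $(1-\gamma)x^j+\gamma y$, where $y\in Y_j$. We use the convexity of $h_j$, the bound $e^z\le1+z+z^2$ for $|z|\le1$, and $(y_i-x_{ij})^2\le y_i+x_{ij}$. They show that $\tilde H$ increases by at most $\gamma Q_j(y)$, where

$$Q_j(y)=h_j(y)-h_j(x^j)+\Lambda\sum_i\big[(\pi_i^+-\pi_i^-)(y_i-x_{ij})+\delta(\pi_i^++\pi_i^-)(y_i+x_{ij})\big].$$

Start at $x=0$. In each step, choose $j$ uniformly at random, minimize $Q_j$ within $\delta\Lambda/n$ by Proposition 4, and make this replacement. If the row sums are maintained, a step takes time $O^*(n)$.

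Let $\Delta=\tilde H(x)-H(x^*)\ge0$. Evaluate each $Q_j$ at column $j$ of $x^*$. Since $\tilde p$ is convex,

$$\sum_j\min_{Y_j}Q_j\le\tilde H(x^*)-\tilde H(x)+\delta\Lambda\big(2+p(x^*)+p(x)\big)\le-(1-\delta)\Delta+7\delta\Lambda.$$

The last step uses $\tilde H(x^*)\le H(x^*)+\delta\Lambda$ and $\Lambda p(x)\le\tilde H(x)\le\Delta+2\Lambda$. Including the error of the subproblem, the expected value of $\Delta$ after the step is at most

$$\Delta-\frac\gamma{2n}(\Delta-16\delta\Lambda).$$

Initially $\Delta\le3\Lambda$. After $\lceil(2n/\gamma)\ln(3/\delta)\rceil=O^*(n)$ steps, its expectation is at most $17\delta\Lambda$. By Markov's inequality, $H(x)-H(x^*)\le34\delta\Lambda\le\varepsilon B$ with probability at least $1/2$. Repeat $O(\log n)$ times and keep the point with the least value of $H$. □

### 5.3. Analysis of the Algorithm

**Proposition 6.** *With high probability, the function $\ell$ returned by Algorithm 1 is a cut, and*

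$$c(x)+\ell(x)\ge v_B\quad\text{for all }x\in P(M),\tag{14}$$

$$(1-8\varepsilon)\Big(f(\bar x)+\frac B\varepsilon p(\bar x)\Big)\le(1+\varepsilon)v_B+5\varepsilon B.\tag{15}$$

*Proof.* Assume that all randomized calls succeed. Then $\ell\le N/(1+\varepsilon)\le N$ on the nonnegative orthant, so $\ell$ is a cut.

Fix $s$, let $y$ be an exact minimizer of $\Phi_s$ over $Y$, and let $x\in Y$. The function $\Phi_s-\Psi/\varepsilon$ is convex, and the derivative of $\Phi_s$ at $y$ in the direction $x-y$ is nonnegative. With $u_{ij}=C_{ij}x_{ij}$ and $w_{ij}=C_{ij}y_{ij}$, this gives

$$\Phi_s(x)-\Phi_s(y)\ge\frac1\varepsilon\sum_{i,j}\Big(u_{ij}\ln\frac{u_{ij}}{w_{ij}}-u_{ij}+w_{ij}\Big).$$

If $w_{ij}=0$ then $u_{ij}=0$, since otherwise the derivative would be $-\infty$. Such terms count as zero. For $|z|\le1$,

$$u\ln(u/w)-u+w\ge zu-w(e^z-1)\ge z(u-w)-z^2w.$$

Taking $z=\pm\varepsilon$ in each term, we obtain

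$$\Phi_s(x)-\Phi_s(y)\ge\|x-y\|_C-\varepsilon c(y).\tag{16}$$

For $x=x^{(s)}$, this yields $\|x^{(s)}-y\|_C\le\varepsilon B+\varepsilon c(y)$, and hence $c(y)\le2c(x^{(s)})+B$. Substituting these bounds in (16) gives, for all $x\in Y$,

$$\Phi_s(x)\ge\Phi_s(x^{(s)})+\|x-x^{(s)}\|_C-4\varepsilon\big(B+c(x^{(s)})\big).$$

By Theorem 2(ii), $\ell_s(x)\ge\ell_s(x^{(s)})-\|x-x^{(s)}\|_C$. So

$$\Phi_s(x)+\ell_s(x)\ge\Phi_s(x^{(s)})+\ell_s(x^{(s)})-4\varepsilon\big(B+c(x^{(s)})\big).$$

Now $\Phi_{s+1}=\Phi_s+\ell_s+G$ and $\Phi_1\ge G$. Induction on $s$ shows that, for all $x\in Y$,

$$\Phi_\tau(x)+\ell_\tau(x)\ge\sum_{s=1}^\tau\big[G(x^{(s)})+\ell_s(x^{(s)})-4\varepsilon(B+c(x^{(s)}))\big]=\tau\big((1+\varepsilon)v_B+\varepsilon B\big).$$

For $x\in P(M)$ we have $G(x)=c(x)$. By (13) and the choice of $\tau$, the left side is then at most $\tau\big((1+\varepsilon)(c(x)+\ell(x))+\varepsilon B\big)$. This proves (14).

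By Theorem 2(iii), each bracket in the definition of $v_B$ is at least $(1-8\varepsilon)(G+N)(x^{(s)})$. Since $G+N$ is convex, (15) follows. □

**Theorem 3.** *Assume (A1)–(A3). There is a randomized algorithm with running time $n^{\omega+o(1)}\varepsilon^{-O(1)}$ that, with high probability, returns a number $v$, a cut $\ell$ and a point $\hat x\in P((1+\varepsilon)M)$ such that*

$$c(x)+\ell(x)\ge v\quad\text{for all }x\in P(M),\qquad f(\hat x)\le(1+\varepsilon)v.$$

*In particular, $LP((1+\varepsilon)M)/(1+\varepsilon)\le v\le LP(M)$.*

*Proof.* Run Algorithm 1 for $B=\frac12,1,2,4,\dots$ until $v_B\le B$. By (14) and Proposition 1, $v_B\le LP(M)$. The identity matrix lies in $P(M)$ by (A3), so $LP(M)=n^{O(1)}$. Hence there are $O(\log n)$ runs. Each has $O(\varepsilon^{-2}\log n)$ rounds, and a round takes time $O^*(n^\omega)$ by Theorem 2 and Proposition 5.

By (5) and (15), $v_{1/2}>1/2$. So the last guess $B$ has a predecessor, and $v_{B/2}>B/2$. Return $v=\max\{v_B,v_{B/2}\}$ with the corresponding cut.

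Let $\bar x$ come from the last run. Since $v_B\le v$ and $B<2v$, inequality (15) gives $f(\bar x)\le(1+O(\varepsilon))v$. Since $v_B\le B$, it also gives $p(\bar x)\le2\varepsilon$. Finally, $\bar x\in Y$ implies $L(\bar x^j)\le\frac{1+2\varepsilon}{1-\varepsilon}M\bar x_{jj}$. Proposition 2 now produces $\hat x\in P((1+O(\varepsilon))M)$ with $f(\hat x)\le(1+O(\varepsilon))v$. It remains to divide $\varepsilon$ by a constant. □

### 5.4. Variants and a Lower Bound on the Running Time

Theorem 3 covers the other two hub problems of [16]. For the uncapacitated problem UHL, take $M=\sum_ia_i$; the capacity tolerance then has no effect. For the problem LHL with linear capacities, take $L(y)=\tilde L(y)=\sum_ia_iy_i$; the proofs are unchanged.

**Corollary 1.** *Assume (A1)–(A3).*

*(i) If $R$ is proportional to the Euclidean distance between given points of the plane, the time in Theorem 3 can be reduced to $O^*(n^2)$.*

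*(ii) For general $R$, the cut in Theorem 3 can be made explicit in time $O^*((1+|E|/n)\,n^\omega)$.*

*Proof.* Matrix products occur only in Proposition 3. In the plane, join each point to its nearest neighbor in each of $O(1/\varepsilon)$ equal cones. This standard construction gives a graph with $O(n/\varepsilon)$ edges and stretch $1+\varepsilon/2$. On this graph the crude solver already meets the requirement of Proposition 3, which proves (i).

For (ii), compute all potentials in Theorem 2 and use $\ell^*$ in place of $\ell$. Averaging the cuts and dividing by $1+\varepsilon$ preserves the form (6). □

With $O(n)$ commodities we thus obtain a nearly optimal projection inequality, with all its multipliers, in time $O^*(n^\omega)$. The best known exponent for detecting a triangle in a dense graph is also $\omega$, and the two tasks are related.

**Theorem 4.** *Consider uncapacitated instances that satisfy (A1)–(A3) and have at most $n$ nodes and $n$ commodities. Suppose that an algorithm finds, in time $\vartheta(n)$ and with high probability, an explicit cut $\ell$ with $c+\ell\ge LP(M)/1.02$ on $P(M)$. Then a triangle in a graph with $n$ vertices can be detected in randomized time $O(\vartheta(4n+2)\log n+n^2\log^2n)$.*

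*Proof.* By taking three copies of the vertex set, we may assume that the graph is tripartite, with parts $U,V_1,V_2$ of size $n$. Add to each of $V_1$ and $V_2$ a vertex adjacent exactly to $U$. This creates no triangle. Build the instance of Section 3 with $\chi=0$ on edges and $\chi=1$ on other pairs. By (7), the cheapest choice for $u$ costs 20 if $u$ lies in a triangle, and 22 otherwise.

Test $O(\log n)$ random vertices of $U$ directly, each in time $O(n^2)$. If no triangle is found, then with high probability fewer than a quarter of the vertices of $U$ lie in one. In that case $LP(M)\ge21.5\,|U|$. Run the algorithm, and let $\varphi^u$ be its potential for the pair $(u,\bar u)$. Compute

$$\gamma_u=\min_{v\in V_1}(C_{uv}+\varphi^u_v)+\min_{w\in V_2}(C_{\bar uw}-\varphi^u_w).$$

Since $\varphi^u$ is a potential, $\gamma_u\le22$ for all $u$, and $\gamma_u\le20$ if $u$ lies in a triangle. Evaluating $c+\ell$ at the assignment that attains these minima gives $\sum_u\gamma_u\ge LP(M)/1.02\ge21|U|$. So at most half of the vertices of $U$ have $\gamma_u\le20$. The others lie in no triangle. Delete them and repeat; there are $O(\log n)$ repetitions. □

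In conclusion, the decision in [16] to project out the flow variables has a theoretical justification. Under (A1)–(A3), and up to the stated tolerances, cuts recover the four-index bound in subcubic time, while formulations with cost-independent constraints need nearly cubic size. These results are asymptotic, and we have not tested the algorithm. We leave open the cases of asymmetric backbone costs, of access costs that violate (A2), and of capacities with no tolerance.

## References

1. Alman, J., Duan, R., Vassilevska Williams, V., Xu, Y., Xu, Z., Zhou, R.: More asymmetry yields faster matrix multiplication. In: Proc. SODA, 2025
2. Baswana, S., Sen, S.: A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs. Random Struct. Algorithms **30**, 532–563 (2007)
3. Becker, R., Forster, S., Karrenbauer, A., Lenzen, C.: Near-optimal approximate shortest paths and transshipment in distributed and streaming models. SIAM J. Comput. **50**, 815–856 (2021)
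4. Benczúr, A.A., Karger, D.R.: Randomized approximation schemes for cuts and flows in capacitated graphs. SIAM J. Comput. **44**, 290–319 (2015)
5. Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D.: Approximate constraint satisfaction requires large LP relaxations. J. ACM **63**, Article 34 (2016)
6. Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S.: Maximum flow and minimum-cost flow in almost-linear time. In: Proc. FOCS, 2022
7. Cuturi, M.: Sinkhorn distances: lightspeed computation of optimal transport. In: Advances in Neural Information Processing Systems 26, 2013
8. Ernst, A.T., Krishnamoorthy, M.: Solution algorithms for the capacitated single allocation hub location problem. Ann. Oper. Res. **86**, 141–159 (1999)
9. Espejo, I., Landete, M., Leal, M., Marín, A.: Hub location problems with asymmetric allocation. arXiv:2604.10307 (2026)
10. Espejo, I., Marín, A., Muñoz-Ocaña, J.M., Rodríguez-Chía, A.M.: A new formulation and branch-and-cut method for single-allocation hub location problems. Comput. Oper. Res. **155**, 106241 (2023)
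11. Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., de Wolf, R.: Exponential separation for one-way quantum communication complexity, with applications to cryptography. SIAM J. Comput. **38**, 1695–1708 (2008)
12. Ghaffarinasab, N., Kara, B.Y.: Benders decomposition algorithms for two variants of the single allocation hub location problem. Netw. Spat. Econ. **19**, 83–108 (2019)
13. Grigoriadis, M.D., Khachiyan, L.G.: Fast approximation schemes for convex programs with many blocks and coupling constraints. SIAM J. Optim. **4**, 86–107 (1994)
14. Hochbaum, D.S.: An efficient algorithm for image segmentation, Markov random fields and related problems. J. ACM **48**, 686–701 (2001)
15. Labbé, M., Yaman, H.: Projecting the flow variables for hub location problems. Networks **44**, 84–93 (2004)
16. Labbé, M., Yaman, H., Gourdin, E.: A branch and cut algorithm for hub location problems with single assignment. Math. Program. **102**, 371–405 (2005)
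17. Lacoste-Julien, S., Jaggi, M., Schmidt, M., Pletscher, P.: Block-coordinate Frank–Wolfe optimization for structural SVMs. In: Proc. ICML, 2013
18. Meier, J.F., Clausen, U.: Solving single allocation hub location problems on Euclidean data. Transp. Sci. **52**, 1141–1155 (2018)
19. Nesterov, Y.: Primal-dual subgradient methods for convex problems. Math. Program. **120**, 221–259 (2009)
20. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press, 2014
21. OpenAI: An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math (2026)
22. Sherman, J.: Generalized preconditioning and undirected minimum-cost flow. In: Proc. SODA, 2017
23. Skorin-Kapov, D., Skorin-Kapov, J., O'Kelly, M.: Tight linear programming relaxations of uncapacitated p-hub median problems. Eur. J. Oper. Res. **94**, 582–593 (1996)
24. Xiao, L.: Dual averaging methods for regularized stochastic learning and online optimization. J. Mach. Learn. Res. **11**, 2543–2596 (2010)
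25. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
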